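# Two Hyperparameters Make Local Bilevel Hyperparameter Selection Hard in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for bilevel hyperparameter selection with a nonsmooth lower level give up global optimality and aim at stationary or locally optimal hyperparameters. We show that these weaker goals are also hard in the worst case, already for the elastic net with its two usual hyperparameters. With data and accuracy written in binary, computing an approximately stationary point is complete for the class CLS. It is NP-hard to get within distance 1/4 of any local solution with a nonzero model, or to match the validation error of the *worst* such solution within a constant factor. These results hold for two validation examples and a training Gram matrix of condition number at most 3. With one hyperparameter on a bounded interval, local solutions can be approximated in polynomial time. On a fixed box of hyperparameters, the hardness results extend to two-parameter versions of the support vector machine and the sparse group lasso. For the latter, they hold with polynomially bounded integer data.

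## 1. Introduction

Choosing regularization weights by validation is a bilevel program (BLP). For the elastic net with training data $(A,b)$ and validation data $(A',b')$, it reads

$$
\min_{\lambda\in\Lambda}\ \varphi(\lambda):=L(x(\lambda)),\qquad x(\lambda)=\arg\min_x\ \{l(x)+\lambda_1P_1(x)+\lambda_2P_2(x)\}. \tag{1}
$$

Here $l(x)=\frac12\|Ax-b\|_2^2$, $L(x)=\frac12\|A'x-b'\|_2^2$ and $P(x)=(\|x\|_1,\frac12\|x\|_2^2)$. The set $\Lambda$ is $\mathbb R^2_+$ or a box in it. We assume that $A$ has full column rank, so the lower-level (LL) solution is unique.

Gao et al. (2022) replace the weights by radii:

$$
\min_{x,\ r\ge0}\ L(x)\quad\text{s.t.}\quad x\in\arg\min\{l(x'):P(x')\le r\}. \tag{2}
$$

The LL value function is then convex. Their algorithm VF-iDCA exploits this convexity and, under boundedness assumptions, converges to a stationary solution without LL smoothness or strong convexity. This leaves open whether any algorithm can find such a solution in polynomial time.

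### 1.1 Related Work

**Algorithms.** Nonsmooth hyperparameter selection has been approached by implicit differentiation (Feng & Simon, 2018; Bertrand et al., 2020; Bolte et al., 2021), value functions (Gao et al., 2022) and double regularization (Solla & Royset, 2026). Bai et al. (2026) study which stationarity conditions survive when penalty multipliers diverge.

**Hardness.** Regularization paths can have exponentially many pieces (Mairal & Yu, 2012; Gärtner et al., 2012). Sharma (2026) proves that *global* tuning of the Lasso is weakly NP-hard. Neither fact makes local tuning hard, as Proposition 3.3 shows. Lower bounds for general bilevel programs (Chen et al., 2024; Bolte et al., 2024) are free to design how the LL problem depends on the upper-level variables. In (1) that dependence is fixed. For linear bilevel programs, testing local optimality is NP-hard (Vicente et al., 1994), while local solutions are tractable with one upper-level variable (Sugishita & Carvalho, 2025).

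**Techniques.** The class CLS (Daskalakis & Papadimitriou, 2011) captures gradient descent on bounded domains and equals PPAD ∩ PLS (Fearnley et al., 2022). It contains simple stochastic games and P-matrix linear complementarity, for which no polynomial algorithms are known.

Our closest technical predecessor is Fearnley et al. (2024), on KKT points of nonconvex quadratic programs. Two ideas come from that paper: evaluating a circuit by a quadratic with graded weights, and approximating a smooth function by a piecewise linear circuit whose gradients survive perturbation. Lemma A.2 is a short variant of their approximation. Hiding a decision problem in a homogeneous function follows Ahmadi & Zhang (2022).

### 1.2 Motivations and Contributions

In (1), only the data can be chosen. Both hyperparameters act equally on every coefficient, and they may range over a whole quadrant. A reduction must cancel their direct effect on the coefficients, recover them as two separate signals, and exclude unintended stationary points throughout the quadrant. Our contributions are as follows.

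- We show that the validation surface of a well-conditioned elastic net can simulate any positive two-input ReLU circuit on a box (Theorem 2.3).
- We prove that finding stationary hyperparameters is CLS-complete, and that the same holds for the value function penalty problem (Theorem 3.1).
- We prove that finding a local solution is NP-hard, with an exponential gap in validation error (Theorem 3.2).
- We transfer both hardness results to two more models studied by Gao et al. (Theorem 4.1).

| Goal | One hyperparameter | Two hyperparameters |
|---|---|---|
| Approximate a stationary point | polynomial | **CLS-hard** |
| Approximate a local solution | polynomial | **NP-hard** |
| Find a global solution | NP-hard (Sharma, 2026) | NP-hard |

*Table 1. Worst-case complexity of (1) on bounded domains. Bold entries are new.*

## 2. Stationarity and Circuit Simulation

Unmarked norms and distances use the maximum norm. Put $G=A^\top A$ and $c=A^\top b$. For rational input, $x(\lambda)$ is computable exactly in polynomial time (Kozlov et al., 1980).

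### 2.1 Stationarity and the Value Function Penalty

The LL optimality condition at $x=x(\lambda)$ is

$$(G+\lambda_2I)x-c+\lambda_1s=0,\qquad s\in\partial\|x\|_1. \tag{3}$$

Implicit differentiation on a support $S$ gives the hypergradient

$$g_S=-[\,s_S,\ x_S\,]^\top(G_{SS}+\lambda_2I)^{-1}\nabla_SL(x)\in\mathbb R^2 .$$

**Definition 2.1.** A support $S$ is *$\varepsilon$-admissible* if
$$\{i:|x_i|>\varepsilon\}\subseteq S\subseteq\{i:|s_i|\ge1-\varepsilon\}.$$
Let $\partial_\varepsilon\varphi(\lambda)$ be the convex hull of the corresponding $g_S$, over all $s$ satisfying (3). The point $\lambda$ is *$\varepsilon$-stationary on $\Lambda$* if
$$\operatorname{dist}(0,\partial_\varepsilon\varphi(\lambda)+\mathcal N_\Lambda(\lambda))\le\varepsilon,$$
where $\mathcal N_\Lambda$ is the normal cone. It is *stationary* if this holds with $\varepsilon=0$. It is *nontrivial* if $x(\lambda)\ne0$.

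Nontriviality matters on $\mathbb R_+^2$, because $\varphi$ is constant for $\lambda_1\ge\|c\|$.

This notion of stationarity is weak, which strengthens our lower bounds. The function $\varphi$ is a continuous selection of smooth functions indexed by signed supports. Passing to the limit in (3) shows that every signed support occurring arbitrarily near $\lambda$ gives a $0$-admissible $g_S$. Hence local minimizers and Clarke stationary points are stationary. So is the LL multiplier at a KKT solution in the sense of Gao et al. (2022) with $r>0$. Indeed, their condition and (3) force $\nabla L(x)$ to vanish on the support of $x$.

Let $V(\lambda,\sigma)=\min_x\{l(x)+\sigma L(x)+\langle\lambda,P(x)\rangle\}$, with minimizer $x^\sigma(\lambda)$. Penalize the LL optimality gap with weight $1/\sigma$ and minimize over $x$. This gives

$$\psi_\sigma(\lambda)=\frac{V(\lambda,\sigma)-V(\lambda,0)}{\sigma},\qquad \nabla\psi_\sigma(\lambda)=\frac{P(x^\sigma(\lambda))-P(x(\lambda))}{\sigma}. \tag{4}$$

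We study two search problems. The input consists of rational data, a rational box $\Lambda\subset(0,\infty)^2$ and $\varepsilon>0$, all in binary.

- **EN-Stationary.** Find an $\varepsilon$-stationary point on $\Lambda$, with at most three supports that certify it.
- **EN-Penalty.** Given also $\sigma>0$, find an $\varepsilon$-KKT point of $\psi_\sigma$, meaning $\operatorname{dist}(0,\nabla\psi_\sigma(\lambda)+\mathcal N_\Lambda(\lambda))\le\varepsilon$.

### 2.2 Circuits as Validation Surfaces

Fix $\mathcal B=[4,6]^2$ and $\lambda^*=(5,5)$, and write $\zeta=\lambda-\lambda^*$. A *circuit* with $N$ gates is a system

$$\pi=Wy+U\zeta+u,\qquad y=\pi_+,\qquad f(\lambda)=o_0+\langle o,y\rangle,$$

with rational coefficients and $W$ strictly lower triangular. Write $U_1,U_2$ for the columns of $U$, and put $\kappa(\lambda)=\|u\|+\|\zeta\|$.

For a set $T$ of gates, let $\Pi_T$ be the coordinate projection. Treating the gates in $T$ as on and the others as off gives the gradient

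$$\nabla_Tf=\big(o^\top(I-\Pi_TW)^{-1}\Pi_TU\big)^\top .$$

Call $T$ *$\rho$-consistent at $\lambda$* if $\{i:\pi_i>\rho\}\subseteq T\subseteq\{i:\pi_i\ge-\rho\}$. Let $\partial_\rho f(\lambda)$ be the convex hull of $\nabla_Tf$ over these sets.

**Definition 2.2.** A point $\lambda\in\mathcal B$ is *$\tau$-critical* for the circuit if some $g\in\partial_{\tau\kappa(\lambda)}f(\lambda)$ satisfies, for $j=1,2$,

$$g_j\le\tau\ \text{ if }\zeta_j>-1+\tau,\qquad g_j\ge-\tau\ \text{ if }\zeta_j<1-\tau. \tag{5}$$

**Theorem 2.3 (Simulation).** *Given a circuit and a rational $\tau\in(0,1/2)$ with $f\ge\tau$ on $\mathcal B$, one can construct in polynomial time a number $\varepsilon>0$ and an instance of (1) with the following properties. The matrix $G$ has spectral condition number at most 3, and there are two validation examples. Moreover:*

*(a) $|\sqrt{2\varphi}-f|\le\tau\kappa$ on $\mathcal B$.*

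*(b) Let $\lambda$ be stationary on $\mathcal B$, or nontrivial and stationary on $\mathbb R^2_+$. Then its projection $\bar\lambda$ onto $\mathcal B$ is $\tau$-critical, and $|\sqrt{2\varphi(\lambda)}-f(\bar\lambda)|\le\tau$. If $\|u\|\ge1$, this also holds for every $\varepsilon$-stationary point on $\mathcal B$.*

*(c) $\varphi$ attains its minimum over $\mathbb R_+^2$ at a nontrivial point. Also $\|c\|=20$, and $\varphi$ is strictly increasing in $\lambda_1\in(9,20)$.*

When $u=0$, the error in (a) vanishes at $\lambda^*$. This lets the simulation preserve information about exact local optimality.

## 3. Theoretical Investigations

### 3.1 Stationary Solutions

**Theorem 3.1.** *EN-Stationary and EN-Penalty are CLS-complete. Hardness holds with $\Lambda=\mathcal B$, two validation examples and $\operatorname{cond}(G)\le3$. For such data it is also CLS-hard to find a point within distance $\varepsilon$, given in binary, of a nontrivial stationary point on $\mathbb R^2_+$, under the promise that one exists.*

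Membership comes from the value function: (4) is a smoothing of $\varphi$ that can be evaluated exactly. For smooth problems, its gradient is known to approximate the hypergradient (Kwon et al., 2023). Here it approximates a convex combination of hypergradients.

### 3.2 Local Solutions

**Theorem 3.2.** *Given a Boolean formula $\Phi$ and an integer $k\ge1$ in unary, one can construct in polynomial time an instance of (1), with two validation examples and $\operatorname{cond}(G)\le3$, such that the following holds for both $\Lambda=\mathcal B$ and $\Lambda=\mathbb R_+^2$.*

*(a) If $\Phi$ is unsatisfiable, then $\varphi\ge1/2$ on $\Lambda$, and $\lambda^*$ is the only nontrivial stationary point.*

*(b) If $\Phi$ is satisfiable, then every nontrivial local solution has $\varphi(\lambda)\le2^{-k}$ and $|\lambda_1-5|\ge0.9$.*

*In both cases a nontrivial global solution exists. The bounds on the validation error also hold for every local solution of (2) with $r=P(x)$.*

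It is therefore NP-hard to find a point within distance $1/4$ of a nontrivial local solution. It is also NP-hard to find a point whose error is at most $2^{k-2}$ times that of the worst such solution. Testing whether a given point is a local solution is coNP-hard.

In case (b), all nontrivial local solutions are within $2^{-k}$ of the global optimal value. In case (a), the only one is global. So tuning remains hard on surfaces that have no bad nontrivial local minima.

### 3.3 The Role of the Assumptions

Two hyperparameters are necessary, by a classical bracketing argument.

**Proposition 3.3.** *If $\Lambda\subset\mathbb R_+^2$ is a rational line segment, a point within $2^{-k}$ of a local minimizer of $\varphi$ on $\Lambda$ can be found in time polynomial in $k$ and the input size.*

This covers the Lasso and the elastic net with a fixed mixing ratio.

Our elastic net instances have entries of exponential magnitude. For a constant additive gap on $\mathcal B$, superpolynomial entries are unavoidable unless P = NP. Since $\lambda_2\ge4$ there, polynomially bounded data give a polynomial Lipschitz constant, and grid search succeeds. The next section removes this restriction for a model without a ridge term.

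## 4. Extension to Other Models

Consider the following two-parameter LL problems on $\mathcal B$. The first is the sparse group lasso with a common group weight, validated by squared error:

$$\min_x\ \tfrac12\|Ax-b\|_2^2+\lambda_1\|x\|_1+\lambda_2\sum_m\|x^{(m)}\|_2. \tag{6}$$

The second is the support vector machine with a common box bound and no intercept, validated by hinge loss:

$$\min_{\|x\|\le\lambda_2}\ \tfrac12\|x\|_2^2+\lambda_1\sum_i(1-\langle a_i,x\rangle)_+. \tag{7}$$

Here $a_i$ is a feature vector multiplied by its label.

**Theorem 4.1.** *For each of (6) and (7), let $\varphi$ be the validation error on $\mathcal B$.*

*(a) It is CLS-hard to find a point within distance $\varepsilon$, given in binary, of a Clarke stationary point of $\varphi$ on $\mathcal B$.*

*(b) It is NP-hard to find a point within distance $1/4$ of a local minimizer. It is also NP-hard to match the error of the worst local minimizer within any fixed factor.*

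*For (6), both statements hold when all data are integers of polynomially bounded magnitude.*

## 5. Conclusion

For the elastic net, the worst-case difficulty of local hyperparameter selection begins at two hyperparameters. No algorithm finds stationary hyperparameters in time polynomial in the input size and $\log(1/\varepsilon)$, unless all of CLS is solvable in polynomial time. Finding nontrivial local solutions in polynomial time would imply P = NP. The constructions are adversarial, and the second uses a highly degenerate point. They do not exclude efficient tuning on random or perturbed data.

## Appendix A. Detailed Proofs

**Conventions.** The notation $O(\cdot)$ hides a computable factor $2^{\mathrm{poly}}$, where the polynomial is in the size of the circuit or instance under discussion. The notation $O_\delta(\cdot)$ may also hide a fixed power of $\delta^{-N}$. The notation $\gtrsim$ hides a positive absolute constant. Each "small" parameter is a negative power of two with polynomially many bits.

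Every rational positive definite matrix equals $A^\top A$ for a rational $A$ computable in polynomial time. To see this, take its $LDL^\top$ factorization and write each pivot $p/q$ as $pq/q^2$. The binary expansion of $pq$ expresses it as a sum of polynomially many squares. Taking $b=AG^{-1}c$, we may therefore specify training data by $(G,c)$.

### A.1 Perturbed Circuits

**Lemma A.1.** *Fix a circuit, and let $E$ be a matrix of small norm.*

*(a) Suppose that*
$$\hat y=\hat\pi_+,\qquad\hat\pi=(W+E)\hat y+U\zeta+u+e. \tag{8}$$
*Then $\|\hat\pi-\pi\|=O(\|E\|\|y\|+\|e\|)$.*

*(b) If $\dot y=\Pi_T((W+E)\dot y+U_j+e')$, then $\langle o,\dot y\rangle=(\nabla_Tf)_j+O(\|E\|+\|e'\|)$.*

*Both statements remain true if some gates are identity maps, which always belong to $T$.*

*Proof.* Componentwise, $|\hat\pi-\pi|\le|W||\hat\pi-\pi|+|E\hat y+e|$. The matrix $(I-|W|)^{-1}=\sum_{i<N}|W|^i$ is nonnegative and has norm $O(1)$. Use $\|\hat y\|\le\|y\|+\|\hat\pi-\pi\|$ and absorb the last term. This proves (a). For (b), compare $\dot y$ with $(I-\Pi_TW)^{-1}\Pi_TU_j$ in the same way. ∎

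### A.2 Proof of Theorem 2.3

**Step 1: walls.** Choose $B=O(1)$ with $\|\nabla_Tf\|\le B$ for every $T$. Add four *wall* gates to obtain

$$f^+=f+(B+2)\sum_{j=1}^2\big[(\zeta_j-1)_++(-\zeta_j-1)_+\big].$$

Then $f^+=f$ on $\mathcal B$, and $f^+\ge\tau+2\operatorname{dist}(\lambda,\mathcal B)$ everywhere. From now on $N,W,U,u,o$ describe the extended circuit, but $\kappa$ is unchanged. We still have $\|y\|=O(\kappa)$.

Choose small parameters $\tau',\delta,\theta$ in this order. Put

$$\eta=\theta^9,\quad\varepsilon=\eta^3,\quad t=\eta\zeta_2,\quad\Omega=[1,9]\times[0,5+\theta^{-4}].$$

On $\Omega$ we have $|t|\le\theta^5$ and $t^2/\eta\le\theta$.

**Step 2: the instance.** Let $D=\operatorname{diag}(\delta,\dots,\delta^N)$ and $Q=I-DWD^{-1}-D^{-1}W^\top D$. Since $W$ is strictly lower triangular,

$$Q=I+O(\delta),\qquad D^{-1}QD=I-W+O(\delta^2). \tag{9}$$

We define a symmetric matrix $H$ below and set $G=H/\eta-5I$. With $x=\eta\xi$, condition (3) becomes

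$$(H+tI)\xi-c+\lambda_1s=0. \tag{10}$$

There are three blocks of features: *sources*, *gates* and *guards*. A feature has *type* $(a,k)$ if its diagonal entry in $H$ is $a$ and its entry in $c$ is $k$.

The sources consist of $m=10^4N$ features of each of the types $(1,10),(1,20),(2,10),(2,20)$. Let the diagonal matrix $\Gamma$ and the vector $c^{\rm s}$ collect these entries. Let $\mu$ take the values $2,-1,-8,4$ on the four types, and let $\mu'$ take the values $\frac15,-\frac15,-\frac25,\frac25$. For $z=(\Gamma+tI)^{-1}(c^{\rm s}-\lambda_1\mathbf 1)$, direct calculation gives

$$\frac{\langle\mu,z\rangle}m=\lambda_1q(t),\qquad\frac{\langle\mu',z\rangle}m=\tilde q(t), \tag{11}$$

where

$$q(t)=\frac4{2+t}-\frac1{1+t}=1-\frac{t^2}{(1+t)(2+t)},\qquad\tilde q(t)=\frac{2t}{(1+t)(2+t)}.$$

On the sources and the $N$ gate features, define

$$R=\frac{(\mathbf 1+\eta DU_1)\mu^\top+DU_2\mu'^\top}{m},\qquad H=\begin{pmatrix}\Gamma&-R^\top\\-R&Q+R\Gamma^{-1}R^\top\end{pmatrix}.$$

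The gate entries of $c$ are $c^{\rm g}=\eta D(u-5U_1)$.

The five guards have types $(1,10),(1,20),(2,2),(2,8),(2,20)$ and no off-diagonal entries. A guard of type $(a,k)$ therefore has $\xi_i=(k-\lambda_1)_+/(a+t)$. Hence the following is a fixed linear combination of guard coefficients:

$$\chi=\frac{4}{2+t}\left[\frac{(20-\lambda_1)_+-(8-\lambda_1)_+}{12}-\frac{(2-\lambda_1)_+}2\right]-\frac{(20-\lambda_1)_+-(10-\lambda_1)_+}{10(1+t)}.$$

Put $\hat y=(\eta D)^{-1}\xi^{\rm g}$. Choose the two validation examples to have residuals

$$h=o_0+\langle o,\hat y\rangle,\qquad w=\theta^{-17}(1-\chi).$$

Then $\varphi=\frac12(h^2+w^2)$. Accordingly, $g_S=hJ_S+\gamma_S$. Here $J_S$ is the implicit derivative of $h$ on the support $S$, and $\gamma_S$ is that of $w^2/2$.

We have $\|R\|_2\le10\sqrt{N/m}=0.1$. So the spectra of $H$ and $\eta G$ lie in $[0.8,2.2]$, and $\operatorname{cond}(G)<3$. Also $\|c\|=20$, so $\lambda$ is nontrivial exactly when $\lambda_1<20$.

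**Step 3: values on $\Omega$.** Suppose that the sources are positive. Their equations in (10) give $\xi^{\rm s}=z+(\Gamma+tI)^{-1}R^\top\xi^{\rm g}$. The gate equations become

$$Q_t\xi^{\rm g}-\beta=\lambda_1(\mathbf 1-s^{\rm g}), \tag{12}$$

where

$$Q_t=Q+tI+R\big(\Gamma^{-1}-(\Gamma+tI)^{-1}\big)R^\top,\qquad\beta=Rz+c^{\rm g}-\lambda_1\mathbf 1.$$

By (11), $\beta=\eta D(U\zeta+u+e)$ with

$$e=(\eta D)^{-1}\big[\lambda_1(q(t)-1)(\mathbf 1+\eta DU_1)+(\tilde q(t)-t)DU_2\big].$$

Both $q-1$ and $\tilde q-t$ vanish to second order at $0$. Thus, on $\Omega$,

$$\|e\|=O_\delta(\theta\|\zeta\|),\quad\|\partial_je\|=O_\delta(\theta),\quad\|\beta\|=O(\theta^5),\quad Q_t=Q+O(\theta^5).$$

Let $\xi^{\rm g}$ minimize $\frac12\xi^\top Q_t\xi-\langle\beta,\xi\rangle$ over $\xi\ge0$. Both $\xi^{\rm g}$ and its complementary slack $Q_t\xi^{\rm g}-\beta$ are $O(\theta^5)$. So (12) defines a valid subgradient $s^{\rm g}\in[0,1]^N$, and the sources satisfy $\xi^{\rm s}_i\ge1/3$. This verifies (10), so we have found the LL solution.

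Set $\hat\pi=\hat y-(\eta D)^{-1}(Q_t\xi^{\rm g}-\beta)$. Complementarity gives (8), with

$$E=I-W-D^{-1}Q_tD=O(\delta^2)+O_\delta(\theta).$$

Lemma A.1(a) and the lower bound on $f^+$ yield

$$\|\hat\pi-\pi\|\le\tau'\kappa,\qquad|h-f^+|\le\tau'\kappa,\qquad h\ge\tau/2\quad\text{on }\Omega. \tag{13}$$

**Step 4: hypergradients on $\Omega$.** An $\varepsilon$-admissible support $S$ contains all sources. Let $T$ be its set of gates. For gate $i$,

$$x_i=\eta^2\delta^i(\hat\pi_i)_+,\qquad\lambda_1(1-s_i)=\eta\delta^i(-\hat\pi_i)_+.$$

By (13), $T$ is $2\tau'\kappa$-consistent if $S$ is $0$-admissible. The same holds if $S$ is $\varepsilon$-admissible and $\kappa\ge1$.

The implicit derivative $\dot\xi$ with respect to $\lambda_j$ is supported on $S$. The vector $((H+tI)\dot\xi)_S$ equals $-s_S$ for $j=1$ and $-\eta\xi_S$ for $j=2$. Eliminating the sources gives

$$(Q_t\dot\xi^{\rm g})_T=\begin{cases}(\partial_1\beta+\mathbf 1-s^{\rm g})_T,&j=1,\\(\partial_2\beta)_T+O(\eta\|\xi^{\rm g}\|),&j=2.\end{cases}$$

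On $T$ we have $0\le1-s_i\le\varepsilon$. So Lemma A.1(b) applies to $\dot y=(\eta D)^{-1}\dot\xi^{\rm g}$ with $e'=O_\delta(\theta)$. It gives

$$\|J_S-\nabla_Tf^+\|\le\tau'. \tag{14}$$

If $|\zeta_j|>1+2\tau'\kappa$, the corresponding wall is on and the opposite wall is off. Therefore, for every $0$-admissible $S$,

$$\lambda\in\Omega,\quad|\zeta_j|>1+2\tau'\kappa\quad\Longrightarrow\quad\zeta_j\,h\,(J_S)_j>0. \tag{15}$$

**Step 5: the guards.** Let $\lambda_1<20$ and let $S$ be $0$-admissible. On the intervals $[0,2),(2,8),(8,10),(10,20)$, the derivative $\partial_1\chi$ equals, respectively,

$$\frac2{2+t},\qquad0,\qquad-\frac1{3(2+t)},\qquad-\frac{4+7t}{30(1+t)(2+t)}.$$

Only one guard switches at each of $2,8,10$. At those points $S$ selects one of the two adjacent slopes. For $\lambda_1\in[2,8]$ we have $\chi=q(t)$, and

$$q'(t)=-\frac{t(4+3t)}{(1+t)^2(2+t)^2}.$$

It follows that $1-\chi\ge1-q(t)\ge0$ everywhere, and that $1-\chi\gtrsim\theta^{10}$ outside $\Omega$. Since $\gamma_S=-\theta^{-34}(1-\chi)\nabla\chi$, we obtain three facts.

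- **(G1)** Always $\zeta_1(\gamma_S)_1\ge0$. If $\lambda_1\notin[2,8]$, then $|(\gamma_S)_1|\gtrsim\theta^{-34}(1-\chi)/(1+t)$.
- **(G2)** If $\lambda_1\in[2,8]$, then $\zeta_2(\gamma_S)_2\ge0$. If also $t>\theta^5$, then $(\gamma_S)_2\gtrsim\eta\theta^{-19}/(1+t)^2$.
- **(G3)** If $\|\zeta\|\le2$, then $w=O(\theta\|\zeta\|)$ and $\gamma_S=O(\theta^2)$. This also holds for $\varepsilon$-admissible $S$, since no guard is near a switch.

**Step 6: excluding distant stationary points.** A point is not stationary on $\mathbb R_+^2$ if, for some $j$, every $0$-admissible $S$ has $\zeta_j(g_S)_j>0$. Let $\lambda_1<20$.

*Case 1: $\lambda\notin\Omega$.* Every principal submatrix of $H+tI$ has an inverse of norm $O(1/(1+t))$. Multiplying (10) by $\xi$ gives $\|\xi\|=O(1/(1+t))$. Hence

$$|h(J_S)_1|=O_\delta\!\left(\frac{\theta^{-18}}{1+t}\right),\qquad|h(J_S)_2|=O_\delta\!\left(\frac{\eta\theta^{-18}}{(1+t)^2}\right).$$

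If $\lambda_1\notin[2,8]$, then (G1) gives $|(\gamma_S)_1|\gtrsim\theta^{-24}/(1+t)$, which dominates. Otherwise $t>\theta^5$, and (G2) dominates.

*Case 2: $\lambda\in\Omega$ and $\zeta_2>5$.* If $\lambda_1\in[2,8]$, use (15) with $j=2$ and (G2). Otherwise (G1) gives $|(\gamma_S)_1|\gtrsim\theta^{-16}\zeta_2^2$. This dominates $hJ_S$, which is $O(\zeta_2)$ by (13) and (14).

*Case 3: $\lambda\in\Omega$ and $|\zeta_2|\le5$.* Now $\kappa=O(1)$. By (15) and (G1), stationarity forces $|\zeta_1|\le1+O(\tau')$. Then (15) and (G2) force $|\zeta_2|\le1+O(\tau')$.

Thus every nontrivial stationary point lies within $O(\tau')$ of $\mathcal B$.

**Step 7: conclusion.** Part (a) and the value estimate in (b) follow from (13), (G3) and Step 6.

For the rest of (b), take a convex combination of the $g_S$ that certifies stationarity or $\varepsilon$-stationarity. Divide it by $h\ge\tau/2$. By (14) and (G3), the result is within $2\tau'$ of $g+\nu$. Here $g$ is the same combination of the $\nabla_Tf$, and $\nu$ is the contribution of the walls.

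Suppose that $\bar\lambda_j>4+\tau$. The lower wall is then off, so $\nu_j\ge0$. The stationarity condition gives $g_j+\nu_j\le2\tau'+2\varepsilon/\tau\le\tau$. This proves the first inequality in (5), and the second is symmetric.

Finally, either $\bar\lambda=\lambda$, or $\|\bar\lambda-\lambda\|=O(\tau')$ and $\kappa(\bar\lambda)\ge1$. In both cases the sets $T$, restricted to the original gates, are $\tau\kappa(\bar\lambda)$-consistent at $\bar\lambda$.

For (c), note that $w\gtrsim\theta^{-7}$ outside the compact set $\Omega$, while $\varphi(\lambda^*)=O(1)$. So the minimum is attained in $\Omega$. Monotonicity follows from Case 1. ∎

### A.3 Circuits with Reliable Gradients

We define $\nabla_T$ for intermediate values as for the output. We use three constructions.

*Maximum.* Write $\max\{a,b\}=b+(a-b)_+$. A $\rho$-consistent $T$ selects the gradient of an argument whose value is within $\rho$ of the maximum.

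*Folding.* For $v\in[0,2^n]$, let $d(v)$ be the distance from $v$ to $\mathbb Z+\frac12$. Compute it by applying $v\mapsto|v-2^i|$ for $i=n-1,\dots,0,-1$, with $|a|=2a_+-a$. For every $T$ we have $\nabla_Td=\pm\nabla_Tv$.

*Bits.* For $i=n-1,\dots,0$, compute $\beta_i=(32a)_+-(32a-1)_+$ with $a=v-2^i$, and then replace $v$ by $v-2^i\beta_i$. Suppose that $d(v)\le7/16$. Then these are the bits of the integer part of the input. Each pair of gates is on together or off together, with margin at least 1. Hence $\nabla_T\beta_i=0$ for every $\rho$-consistent $T$ with $\rho<1$.

The operations $1-\beta$ and $(\beta+\beta'-1)_+$ implement Boolean circuits and preserve zero gradients. All these Boolean values lie in $[0,1]$, even when $d(v)>7/16$.

**Lemma A.2.** *Let $F$ and $\nabla F$ be computable in polynomial time on $\mathcal B$. Let a given power of two $M$ bound $|F|$, $\|\nabla F\|_2$ and the Euclidean Lipschitz constant of $\nabla F$. Given $\gamma>0$, one can construct in polynomial time a number $\rho>0$ and a circuit with dyadic coefficients and $\|u\|\ge1$ such that*

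$$|f(\lambda)-F(\lambda)|\le\gamma,\qquad\|g-\nabla F(\lambda)\|\le\gamma\qquad\text{for all }\lambda\in\mathcal B,\ g\in\partial_\rho f(\lambda).$$

*Proof.* Read the inputs through the gates $(\zeta_j+5)_+=\lambda_j$, which are on with margin 4. Let $\Delta=2^{2-n}$ be small. For each shift $\omega\in\{0,\frac12\}^2$, put

$$v_j=(\lambda_j-4)/\Delta+\omega_j,\qquad d_\omega=\max_jd(v_j).$$

The integer parts of $v_1,v_2$ identify a cell of side $\Delta$. Take the affine Taylor approximation of $F$ at the projection of the cell's center onto $\mathcal B$. A Boolean circuit of polynomial size computes its coefficients, rounded to dyadic numbers. With enough bits, the errors in value and gradient are at most $M\Delta^2$ and $M\Delta$ on the part of the cell in $\mathcal B$.

Evaluate this affine function using $\beta\lambda_j=(\lambda_j-7(1-\beta))_+$ for each coefficient bit $\beta$. These gates have margin at least 1. Call the result $\ell_\omega$. If $d_\omega\le7/16$ and $T$ is $\rho$-consistent with $\rho<1$, then

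$$|\ell_\omega-F|\le M\Delta^2,\qquad\|\nabla_T\ell_\omega-\nabla F\|\le M\Delta.$$

Choose a power of two $K$ with $K/16\ge|\ell_\omega-F|$ on all of $\mathcal B$, for every $\omega$. Define

$$f=\max_\omega f_\omega,\qquad f_\omega=\ell_\omega-32M\Delta^2d_\omega-K(d_\omega-3/8)_+.$$

At each point, some shift has $d_\omega\le1/4$. Hence $f\ge F-9M\Delta^2$. Every shift with $d_\omega\ge11/32$ has $f_\omega\le F-10M\Delta^2$; for $d_\omega>7/16$ this uses the choice of $K$. It follows that $|f-F|\le9M\Delta^2$.

Take $\rho<\min\{1/32,M\Delta^2/3\}$. A $\rho$-consistent $T$ selects a shift with $f_\omega\ge f-3\rho$, and thus with $d_\omega<11/32$. For that shift the gate $(d_\omega-3/8)_+$ is off. Since $\|\nabla_Td_\omega\|=1/\Delta$, we get $\|\nabla_Tf-\nabla F\|\le33M\Delta$. Choose $\Delta\le\min\{1,\gamma/(33M)\}$. ∎

### A.4 Proof of Theorem 3.1

We use the following results of Fearnley et al. (2022). First, CLS = PPAD ∩ PLS. Second, it is CLS-hard to find an $\varepsilon_0$-KKT point of a function $F$ on $[0,1]^2$, with $\varepsilon_0$ in binary. Hardness holds under the promise that $F$ and its true gradient are computable in polynomial time and are Lipschitz with a given constant.

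Finding an approximate KKT point of any such function on a box also belongs to CLS. The projected gradient map is Lipschitz and polynomially computable, which gives membership in PPAD (Etessami & Yannakakis, 2010). Rounding its steps to a fine grid gives membership in PLS. By strong convexity of the LL problem, the gradient in (4) has a Lipschitz constant of polynomial bit length. So EN-Penalty belongs to CLS.

**Hardness of EN-Stationary.** Rescale a hard instance so that its domain is $\mathcal B$ and its values lie in $[5/4,7/4]$. Apply Lemma A.2 with $\gamma\le\min\{1/4,\varepsilon_0/2\}$. Then apply Theorem 2.3 with $\tau$ so small that

$$\tau(\|u\|+1)\le\rho,\qquad(1+5M)\tau\le\varepsilon_0/2.$$

Let $\lambda$ be $\varepsilon$-stationary on $\mathcal B$, or nontrivial and stationary on $\mathbb R_+^2$. Suppose that we are given any point within $\tau$ of $\lambda$. Project it onto $\mathcal B$, and move each coordinate within $2\tau$ of an endpoint to that endpoint. The result $\lambda'$ is within $3\tau$ of $\bar\lambda$.

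If $\lambda'_j>4$, then $\bar\lambda_j>4+\tau$. So (5) gives $\partial_jF(\lambda')\le\tau+\gamma+5M\tau\le\varepsilon_0$. Likewise, $\lambda'_j<6$ implies $\partial_jF(\lambda')\ge-\varepsilon_0$. Thus $\lambda'$ is an $\varepsilon_0$-KKT point of $F$. This proves hardness on both domains.

**Reduction from EN-Stationary to EN-Penalty.** Fix $\lambda\in\Lambda$ and a small $\sigma$. Let $s^\sigma$ be the subgradient associated with $x^\sigma$, and put $d=(x^\sigma-x)/\sigma$. Subtracting the two optimality conditions gives

$$(G+\lambda_2I)d+\nabla L(x^\sigma)+\lambda_1(s^\sigma-s)/\sigma=0.$$

Monotonicity gives $d_i(s_i^\sigma-s_i)\ge0$. Hence $d=O(1)$ and $s^\sigma-s=O(\sigma)$, uniformly on $\Lambda$. Define

$$\nu_i=\begin{cases}\lambda_1(s_i^\sigma-s_i)/(\sigma d_i),&d_i\ne0,\\0,&d_i=0\text{ and }s^\sigma_i=s_i\in\{\pm1\},\\\infty,&\text{otherwise.}\end{cases}$$

Let $K_\nu$ be the inverse of $G+\lambda_2I+\operatorname{diag}\nu$ on the indices where $\nu$ is finite, padded with zeros. Then $d=-K_\nu\nabla L(x^\sigma)$.

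The first coordinate of $\nabla\psi_\sigma$ lies between $\langle s,d\rangle$ and $\langle s^\sigma,d\rangle$. The second equals $\langle x,d\rangle+\sigma\|d\|_2^2/2$. Therefore

$$\nabla\psi_\sigma(\lambda)=g_\nu+O(\sigma),\qquad g_\nu:=-[s,x]^\top K_\nu\nabla L(x).$$

If $\sigma$ is small relative to $\varepsilon$, then $|x_i|>\varepsilon$ implies $\nu_i=0$, and $|s_i|<1-\varepsilon$ implies $\nu_i=\infty$.

By the Sherman–Morrison formula, $K_\nu$ is a convex combination of the two matrices obtained by changing one entry $\nu_i\in(0,\infty)$ to $0$ and to $\infty$. Process these entries one at a time. After each split, use Carathéodory's theorem in the plane to keep at most three vectors whose gradients contain the original $g_\nu$ in their convex hull. Every entry is either original, $0$ or $\infty$, so bit lengths stay polynomial. We end with at most three $\varepsilon$-admissible supports.

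Thus an $\varepsilon/2$-KKT point of $\psi_\sigma$ yields a solution of EN-Stationary in polynomial time. Both problems are therefore CLS-complete. ∎

### A.5 Proof of Theorem 3.2

Let $\Phi$ have $n$ variables, and put $\gamma=2^{-k}$. Compute $\varrho=\|\zeta\|$ from the gates $(\pm\zeta_j)_+$ and one maximum. For $\varrho>0$, put $v=2^n(\zeta_2)_+/\varrho$.

Extract the bits of $v$ as in A.3. Let $\nu(v)$ be the output of a Boolean circuit that returns 0 when they satisfy $\Phi$ and 1 otherwise. Define

$$f=1+\gamma+\varrho\max\{8d(v)-1,\ 3\nu(v)-2\}.$$

No division is needed to compute $f$. Feed $2^n(\zeta_2)_+$ into the constructions of A.3 and replace each additive constant $a$ by $a\varrho$. This multiplies every intermediate value by $\varrho$. The resulting circuit has $u=0$, so $\kappa=\varrho$. It also has $o_0=1+\gamma$ and $\gamma\le f\le5$ on $\mathcal B$.

Call the set where $\varrho>0$, $d(v)<1/4$ and $\nu(v)=0$ the *valley*. It is nonempty exactly when $\Phi$ is satisfiable. Outside it, $f-o_0\ge\varrho$.

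Apply Theorem 2.3 with a small $\tau\le\gamma/10$. Consider a $\tau$-critical point other than $\lambda^*$, with vector $g$ as in (5). For every $\tau\varrho$-consistent $T$, we have $\|y-\Pi_T\pi\|\le\tau\varrho$. Since $u=0$, this gives the approximate Euler identity

$$f-o_0=\langle g,\zeta\rangle+O(\tau\varrho). \tag{16}$$

By (5), $g_j\zeta_j\le\tau|\zeta_j|$ for both $j$. Hence $f-o_0<\varrho$, and the point lies in the valley. There

$$2^{-n-2}\varrho<\zeta_2<(1-2^{-n-2})\varrho,\qquad\varrho=|\zeta_1|.$$

In particular, (5) gives $|g_2|\le\tau$.

Suppose that $d(v)>\tau$. Then all gates computing $\varrho$, the folds and the final maximum have pre-activations larger than $\tau\varrho$ in absolute value. Every consistent $T$ gives the same second coordinate, equal to $2^{n+3}$ or $-2^{n+3}$. This contradicts $|g_2|\le\tau$.

So $d(v)\le\tau$ and $f-o_0\le-(1-8\tau)\varrho$. If $\varrho<1-\tau$, then (5) gives $\|g\|\le\tau$, contradicting (16). We conclude that every $\tau$-critical point other than $\lambda^*$ lies in the valley and satisfies

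$$|\zeta_1|\ge1-\tau,\qquad f\le\gamma+9\tau. \tag{17}$$

*Unsatisfiable case.* The valley is empty. By Theorem 2.3(b), $\lambda^*$ is the only possible nontrivial stationary point. A nontrivial global minimizer exists, so it is $\lambda^*$. By Theorem 2.3(a), $\varphi(\lambda^*)=(1+\gamma)^2/2\ge1/2$.

*Satisfiable case.* Follow a ray from $\lambda^*$ in the valley with $d(v)=0$. Along it, Theorem 2.3(a) gives
$$\sqrt{2\varphi}\le1+\gamma-(1-\tau)\varrho,$$
with equality at $\varrho=0$. So $\lambda^*$ is not a local solution. By (17) and Theorem 2.3(b), every nontrivial local solution has $|\lambda_1-5|\ge0.9$ and $\varphi\le2\gamma^2\le2^{-k}$.

*The decoupled problem.* Let $(\bar x,P(\bar x))$ be a local solution of (2). The map $\lambda\mapsto(x(\lambda),P(x(\lambda)))$ is continuous and takes feasible values. Letting $\lambda_1\uparrow20$ in Theorem 2.3(c) shows that $\bar x\ne0$. Slater's condition then provides a multiplier $\lambda$ with $\bar x=x(\lambda)$. By continuity, $\lambda$ is a nontrivial local solution of (1), as in Proposition 3.1 of Gao et al. (2022). ∎

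### A.6 Proof of Proposition 3.3

Parametrize the segment by $[0,1]$, and set $\varphi=+\infty$ outside it. Maintain a point $a$ and a width $\Delta$ with $\varphi(a)\le\varphi(a\pm\Delta)$, starting from $a=1/2$ and $\Delta=1$. Replace $a$ by the best of $a$ and $a\pm\Delta/2$, and halve $\Delta$. This preserves the invariant. By continuity on the segment, $(a-\Delta,a+\Delta)$ always contains a local minimizer. Each step costs at most two LL solves. ∎

### A.7 Proof of Theorem 4.1

On $\mathcal B$, the reductions in A.4 and A.5 use only parts (a) and (b) of Theorem 2.3. For each model, we construct data whose solution determines a continuous piecewise affine $\hat y$ satisfying (8) near $\mathcal B$. The matrix $E$ will be constant and small. The error $e$ will be affine, with small slope and with $\|e\|$ at most a small multiple of $\kappa$. The validation error will be $h$ or a positive multiple of $h^2$, where $h=o_0+\langle o,\hat y\rangle$.

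This suffices, for the following reason. Lemma A.1(a) gives $|h-f|\le\tau'\kappa$ for any prescribed small $\tau'$, and so $h>0$. An affine piece active at $\lambda$ corresponds to a set $T$ with $\{\hat\pi_i>0\}\subseteq T\subseteq\{\hat\pi_i\ge0\}$. This set is $\tau'\kappa$-consistent. By Lemma A.1(b), the gradient of the piece is within $\tau'$ of $\nabla_Tf$. Hence Clarke stationary points are $\tau$-critical. Both reductions then apply with $h$ in place of $\sqrt{2\varphi}$.

**Support vector machine.** Take $D$ and $Q$ as in (9), without walls. Let $\xi$ minimize $\frac12\xi^\top Q\xi-\langle D(U\zeta+u),\xi\rangle$ over $\xi\ge0$. Then $\hat y=D^{-1}\xi$ satisfies (8) with $E=O(\delta^2)$ and $e=0$. Put

$$p_1=-10DU_1,\qquad p_2=-DU_2,\qquad p_3=\mathbf 1-D(u-U\lambda^*).$$

For small $\eta$, choose a rational $Z$ with $ZZ^\top=Q/\eta-p_1p_1^\top\succ0$. Write $x=(x',x_1,x_2,x_3)$, and let $e_1,e_2,e_3$ be the last three unit vectors. The training examples are the rows of $[Z,p_1,p_2,p_3]$, one copy of $e_1/10$, twenty copies of $e_2/10$ and one copy of $e_3$.

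We claim that the solution of (7) is

$$x'=\eta Z^\top\xi,\qquad x_1=\lambda_1/10+\eta\langle p_1,\xi\rangle,\qquad x_2=\lambda_2,\qquad x_3=1.$$

The optimality conditions hold for the following reasons.

- The first $N$ examples have margins $\mathbf 1+Q\xi-D(U\zeta+u)$. Their multipliers $\eta\xi_i$ lie in $[0,\lambda_1]$ and vanish when the margin exceeds 1.
- The copies of $e_1/10$ and $e_2/10$ have margins below 1 and multipliers $\lambda_1$.
- The example $e_3$ has margin 1 and multiplier $1-O(\eta)\in(0,\lambda_1)$.
- The bound on $x_2$ has multiplier $2\lambda_1-\lambda_2+O(\eta)>0$. The other bounds are inactive, since $\|x'\|_2^2=O(\eta)$.

The vector $\xi$ is a linear function of $x'$, and $x_3=1$. So one validation example $a'$ can be chosen with $1-\langle a',x\rangle=h$. Its hinge loss is $h$.

**Sparse group lasso.** Use the circuit of A.4, or that of A.5 with $k$ fixed. Both have dyadic coefficients and $|f|\le5$.

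Rewrite the circuit using ReLU gates and identity gates. Each gate has at most two arguments, with coefficients in $\{\pm\frac12,\pm1,2\}$. To keep all values bounded, first halve the inputs and the constant 1 polynomially many times. At the end, double the output equally often. For the circuit of A.5, compute $f-o_0$, which needs no constant.

The rewritten circuit has polynomial size, and its values and pre-activations are bounded by an absolute constant. It has the same gradients $\nabla_Tf$. Its ReLU pre-activations are a fixed positive multiple of the original ones.

Now treat the gate values $\hat y$ as variables, and put $a=2(\hat y-W\hat y-U\zeta-u)$. For gate $i$, introduce $n=in_0$ further variables $v_1,\dots,v_n$, where $n_0$ is a sufficiently large polynomial. Assign to this gate the sum of squares

$$(a_i-v_1)^2+\sum_{j<n}(v_j-2v_{j+1})^2+v_n^2. \tag{18}$$

The residuals in (18), weighted by $1,1,2,\dots,2^{n-1}$, sum to $a_i$. So the minimum over $v$ is $\omega_ia_i^2$, with $\omega_i=3/(4^{in_0}+2)$. At the minimum, $|v_j|\le|a_i|$.

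Minimize the sum of (18) over all gates, subject to $\hat y_i\ge0$ at the ReLU gates. Put $E'_{ij}=W_{ji}\omega_j/\omega_i$, so that $E'=O(4^{-n_0})$. The optimality conditions are (8), with

$$E=E'(I-W),\qquad e=-E'(U\zeta+u).$$

By Lemma A.1, all variables remain bounded by an absolute constant. Shift the unconstrained variables by a larger integer. The minimizer then solves

$$\min_{z\ge0}\ \tfrac12\|Cz-b_1-Y\lambda\|_2^2. \tag{19}$$

Here $C,b_1,Y$ have bounded integer entries, $C$ is injective, and the entries of $Y$ are even. The gradient of (19) at its minimizer is nonnegative and $O(4^{-n_0})$.

Make each coordinate of $z$ a singleton group. Add five source features $x^{\rm s}$, forming one singleton and one group of four. Let $\vartheta(\lambda)\in\mathbb R^5$ have first entry $\lambda_1+\lambda_2$ and other entries $\lambda_1+\lambda_2/2$. Choose a matrix $R$, with its last four columns equal, such that

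$$R\vartheta(\lambda)=-(\lambda_1+\lambda_2)\mathbf 1-C^\top Y\lambda.$$

The vectors $(1,1)$ and $(4,2)$ generate all integer pairs of equal parity. So $R$ has polynomially bounded integer entries. Take the training loss

$$\tfrac12\|x^{\rm s}-R^\top z-b_0\mathbf 1\|_2^2+\tfrac12\|Cz-b_1\|_2^2 .$$

Let $z$ solve (19), and put $x^{\rm s}=b_0\mathbf 1+R^\top z-\vartheta(\lambda)$. A polynomially large integer $b_0$ makes the sources positive. The four grouped sources are equal, so the penalty gradient on the sources is $\vartheta(\lambda)$. Their optimality conditions therefore hold. The remaining conditions read

$$C^\top(Cz-b_1-Y\lambda)=(\lambda_1+\lambda_2)(\mathbf 1-s),\qquad s\in\partial\|z\|_1.$$

They hold because the left side is small, nonnegative and complementary to $z$. The design is injective, so this is the unique solution of (6).

One validation example reads the output gate. After multiplication by a fixed integer, it has integer entries and a residual proportional to $h$. ∎
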